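# Price of Positional Encoding: Matching Clean and Adversarial Rademacher Bounds for Transformers under In-Context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A trainable positional encoding (PE) adds parameters at every position of a prompt. He and Xing gave conditional upper bounds on its contribution to the Rademacher complexity of a one-layer Transformer in Gaussian in-context regression. Assuming only bounded weights, we prove upper and lower bounds with matching exponents for every sample size $m$ and context length $t$. For a PE of bounded Frobenius norm, the rows that encode order cost $m^{-1/2}e^{-\Theta(\sqrt{\log t})}$ when $m$ is large, and we find the constant in the exponent. For a PE with bounded rows, the best rate valid at all lengths is $e^{-\Theta(\sqrt{\log m})}$, against $m^{-1/2}$ without PE. The bounds extend to the exact adversarial loss at every budget $\varepsilon$, where they match up to a further factor polynomial in $\varepsilon$ and the width. With bounded rows, an attack of size $\sqrt{\log t}$ raises the number of prompts needed for uniform convergence from a constant to order $t$, up to logarithms.

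## 1 Introduction

In in-context learning (ICL), a Transformer reads $t$ labelled examples and predicts the label of a query with its weights held fixed. A trainable PE gives the model one more parameter vector per position. It is natural to ask how many more training prompts these vectors require.

He and Xing (2026) studied this question for one attention layer of width $d_m$ and linear regression in $\mathbb R^d$. Their main bound on the Rademacher complexity (RC) is

$$
\operatorname{Rad}(\mathcal F_{\rm PE})\lesssim L_f\sqrt{\frac{rD\log(t/r)}{mt}}+C_{PE}\sqrt{\frac dm},\qquad D=d\,d_m+d_m^2 . \tag{1}
$$

They also give a version for the adversarial Rademacher complexity (ARC) when $\varepsilon<\sqrt t-\sqrt d$.

These results are conditional. The first term of (1) uses an inverse Lipschitz assumption that makes the parameter set shrink with $t$. The second assumes that PE moves an effective linear predictor by at most $C_{PE}$, and it measures only this linear part. No lower bound is given, so the bounds do not decide whether PE is harmful.

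Our contributions are as follows.

First, we bound the complexity of the full nonlinear class without either assumption, and our clean bounds are independent of the width. In the setting of (1), the part of the PE cost that persists as $t\to\infty$ comes only from the query row, which carries no information about order. For large $m$, the other $t$ rows together cost

$$
m^{-1/2}\exp\Big(-(1+o(1))\,\beta^{-1}\sqrt{(d/2)\log t}\Big),
$$

where $\beta$ bounds the attention matrix. This cost vanishes with $t$, but more slowly than any power of $t$.

Second, we prove lower bounds with the same exponents. They cover every $m$ and $t$, and every PE size between a fixed Frobenius norm and a fixed norm per row. For the latter constraint, they separate the generalization gaps with and without PE.

Finally, we treat the exact adversarial loss for all $\varepsilon\ge0$. The attack begins to change the exponent at $\varepsilon\asymp(\log t)^{1/4}$, and it removes the benefit of a long context at $\varepsilon\asymp(\log t)^{1/2}$. Both scales are far below $\sqrt t-\sqrt d$.

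## 2 Related Works

**Theoretical Analysis of ICL.** The regression model is that of Garg et al. (2022) and Zhang et al. (2024). Boursier and Boyer (2025) show that softmax attention on long Gaussian prompts is close to linear attention. Our rates are set by the rare prompts on which this approximation fails. Softmax over $t$ independent Gaussian scores condenses on a few terms once their standard deviation exceeds $\sqrt{2\log t}$. This is the transition of the random energy model (Derrida, 1981), discussed for attention by Giorlandino and Goldt (2025) and Chen et al. (2025). We borrow this idea and prove the estimates we need.

**Generalization Bounds for Transformers.** Norm-based bounds are due to Edelman et al. (2022) and Trauger and Tewari (2024), with refinements by Li et al. (2026) and Sakai and Imaizumi (2026). Edelman et al. allow a fixed PE and remark that a trained PE with bounded rows could make the metric entropy linear in $t$. Henry et al. (2026) also identify learned absolute encodings as a difficulty. Li (2025) sketches an $O(m^{-1/2})$ bound, up to logarithms, in terms of row norms for bounded inputs. Corollary 5.2 shows that no such rate holds uniformly in $t$ in the present model. The closest work is He and Xing (2026), from which we take the setting and the idea of studying a class of differences.

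**Adversarial Generalization.** ARC was developed by Khim and Loh (2018), Yin et al. (2019) and Xiao et al. (2022). Fu and Wang (2026) analyse robust ICL for linear attention. He and Xing pass to a surrogate loss. A pointwise inequality between losses does not in general order their Rademacher complexities, so we work with the adversarial loss itself.

## 3 Preliminaries

### 3.1 ICL Task and Transformer Architecture

A prompt $X\in\mathbb R^{(t+1)\times(d+1)}$ has rows $z_i=(x_i,y_i)$ for $i\le t$ and $z_{t+1}=(x_q,0)$. We write $x_{t+1}=x_q$. Let $H=XW_{\rm in}+P$ have rows $h_i$, let $P$ have rows $p_i$, and put $K=W_{QK}/\sqrt{d_m}$. The prediction is

$$
f_{\theta,P}(X)=W_c^\top\sigma\Big(W_V^\top\sum_{i=1}^{t+1}a_ih_i\Big),\qquad a=\operatorname{softmax}\big((h_{t+1}^\top Kh_i)_{i\le t+1}\big).
$$

The activation $\sigma$ acts coordinatewise, is 1-Lipschitz, and has $\sigma(0)=0$. All weights $\theta=(W_{\rm in},W_{QK},W_V,W_c)$ are trainable, subject to

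$$
\|W_{\rm in}\|_2\le1,\qquad \|K\|_2\le\beta,\qquad \max_k\|W_Ve_k\|\le1,\qquad \|W_c\|_1\le1 .
$$

Any bounded set of weights fits these constraints after rescaling. The PE is trainable, subject to

$$
\max_{i\le t+1}\|p_i\|\le\rho,\qquad \sum_{i\le t}\|p_i\|^2\le B^2,\qquad\text{where }\rho\le B\le\rho\sqrt t .
$$

The case $B=\rho$ contains the ball $\|P\|_F\le\rho$ used by He and Xing, and our lower bounds in that case use only points of this ball. The case $B=\rho\sqrt t$ constrains only the individual rows.

Let $P^\circ$ be $P$ with its first $t$ rows set to zero. We study the classes

$$
\mathcal F_{\rm NoPE}=\{f_{\theta,0}\}\subseteq\mathcal F_{\rm Q}=\{f_{\theta,P^\circ}\}\subseteq\mathcal F_{\rm PE}=\{f_{\theta,P}\},\qquad \mathcal F_{\rm ctx}=\{f_{\theta,P}-f_{\theta,P^\circ}\}.
$$

Models in $\mathcal F_{\rm Q}$ ignore the order of the examples. Thus $\mathcal F_{\rm ctx}$ records everything that order information adds.

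### 3.2 Training and Adversarial Loss

An attack replaces each $x_i$, $i\le t+1$, by $x_i+\delta_i$, where $\sum_i\|\delta_i\|^2\le\varepsilon^2$. Labels are unchanged. We write $X'$ for an attacked prompt and define

$$
\tilde\ell_f(X)=\sup_{X'}\big(f(X')-y_q\big)^2 .
$$

At $\varepsilon=0$ this is the squared loss. The loss classes of the three model classes are $\mathcal L_{\rm NoPE}$, $\mathcal L_{\rm Q}$ and $\mathcal L_{\rm PE}$. We also set $\mathcal L_{\rm ctx}=\{\tilde\ell_{f_{\theta,P}}-\tilde\ell_{f_{\theta,P^\circ}}\}$.

### 3.3 Generalization Framework

For independent prompts $X^{(j)}$ and independent uniform signs $\zeta_j$, let

$$
\operatorname{Rad}_m(\mathcal G)=\frac1m\mathbb E\sup_{g\in\mathcal G}\sum_{j=1}^m\zeta_jg(X^{(j)}),\qquad 
\operatorname{Gap}_m(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\Big|\mathbb Eg-\frac1m\sum_{j=1}^mg(X^{(j)})\Big| .
$$

The empirical RC is nonnegative, so it is at most $\operatorname{Rad}_m/\delta$ with probability at least $1-\delta$.

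We fix an arbitrary $\gamma\in(0,1)$. The positive constants $c,C$ may change from line to line and depend only on $d,\beta,\rho,\gamma$. **They never depend on $m,t,B,\varepsilon$ or $d_m$.**

## 4 Main Results

All results use the data model of He and Xing.

**Assumption 4.1 (Data Generation Model).** Each prompt has its own $\mu\sim\mathcal N(0,I_d/d)$. The inputs $x_1,\dots,x_t,x_q$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $\mu$. The labels are $y_i=\mu^\top x_i$ and $y_q=\mu^\top x_q$.

Lower bounds must exclude degenerate models such as $\sigma=0$. The next condition is used only for them, and it allows ReLU and the identity.

**Assumption 4.2 (Nondegeneracy).** $d_m\ge3$, and $\sigma(s)=s$ for $s\ge0$.

### 4.1 RC for Transformer without PE

**Theorem 4.1 (RC without PE).** *For all $m,t\ge1$:*

1. *$\operatorname{Rad}_m(\mathcal F_{\rm NoPE})\le\operatorname{Rad}_m(\mathcal F_{\rm Q})\le C/\sqrt m$.*
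2. *If $P=0$, the weights $W_V,W_c$ are fixed, and $(W_{\rm in},K)$ is restricted to a set of Frobenius diameter $\delta$, then the RC is at most $C\delta/\sqrt m$.*
3. *Under Assumption 4.2, both $\mathcal F_{\rm NoPE}$ and $\{f_{\theta,P^\circ}-f_{\theta,0}\}$ have RC at least $c/\sqrt m$.*

The assumptions behind (1) give $\delta\lesssim\sqrt{r/t}$. With that diameter, part 2 gives the first term of (1) without the factor $\sqrt{D\log(t/r)}$. Part 3 shows that the unrestricted class has no decay in $t$.

The proof starts by removing the width. Put $\bar x=(x_q,1)$. Then $h_{t+1}=Q\bar x$, where $Q$ consists of the first $d$ columns of $W_{\rm in}^\top$ followed by $p_{t+1}$. The input to the $k$-th activation is

$$
g_{\vartheta,\xi}(X)=\sum_{i=1}^{t+1}a_i\,(w^\top z_i+v_i),\qquad a=\operatorname{softmax}(s),\qquad s_i=\bar x^\top(Az_i+b_i), \tag{2}
$$

where

$$
A=Q^\top KW_{\rm in}^\top,\qquad b_i=Q^\top Kp_i,\qquad w=W_{\rm in}W_Ve_k,\qquad v_i=p_i^\top W_Ve_k .
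$$

Here $\vartheta=(A,w,b_{t+1},v_{t+1})\in\mathbb R^{(d+2)^2}$, and $\xi$ has rows $\xi_i=(b_i,v_i)\in\mathbb R^{d+2}$ for $i\le t$. Replacing $P$ by $P^\circ$ keeps $\vartheta$ and replaces $\xi$ by $0$. For a constant $R=R(d,\beta,\rho)\ge1$,

$$
\|\vartheta\|\le R,\quad \|A^\top(x,1)\|\le\beta(\|x\|+\rho)\ \text{ for all }x,\quad \max_i\|\xi_i\|\le R,\quad \|\xi\|_F\le RB. \tag{3}
$$

We call any $\vartheta,\xi$ satisfying (3) *admissible*. They form a convex set.

**Lemma 4.1 (Length-Free Envelope).** *Put*

$$
r_i=1+\|x_i\|,\qquad \Lambda=\log\Big(\frac1{t+1}\sum_{i=1}^{t+1}e^{r_i^2/8}\Big),\qquad M=2+\varepsilon+\|x_q\|+\|\mu\|+\Lambda .
$$

*Then $\mathbb Ee^\Lambda\le C$ and $\mathbb EM^k\le C_k(1+\varepsilon)^k$ for every $k\ge 1$. For all admissible parameters and all attacks,*

$$
|g_{\vartheta,\xi}(X')|\le CM^3,\qquad |g_{\vartheta,\xi}(X')-g_{\tilde\vartheta,\tilde\xi}(X')|\le CM^7\,\|(\vartheta,\xi)-(\tilde\vartheta,\tilde\xi)\|_\infty .
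$$

The proofs are in Appendices C.1 and C.2.

### 4.2 RC for Transformer with PE

The spread of the attention scores can be as large as $\beta(\|x_q\|+\varepsilon)\|\mu\|$. The following function is the Gaussian large-deviation cost of making it reach $\sqrt{2\log u}$.

**Definition 4.1 (Rate).** For $u\ge1$, let

$$
I(u,\varepsilon)=\min\Big\{\frac{r^2+ds^2}{2}:\ r,s\ge0,\ \ \beta(r+\varepsilon)s\ge\sqrt{2\log u}\Big\}.
$$

With $T=\min\{t,\ \rho^2mt/B^2\}\in[1,t]$, let

$$
\Psi_a(\varepsilon)=\min\Big\{e^{-aI(T,\varepsilon)},\ \ \frac B{\sqrt m}\,e^{-aI(t,\varepsilon)/2}\Big\}.
$$

Eliminating $s$ gives $I(u,\varepsilon)=\inf_{r>0}\{r^2/2+d\log u/(\beta^2(r+\varepsilon)^2)\}$. Treating $r\ge\varepsilon$ and $r\le\varepsilon$ separately, we obtain

$$
I(u,0)=\frac{\sqrt{2d\log u}}\beta,\qquad \frac{I^*}{4}\le I(u,\varepsilon)\le I^*:=\min\Big\{\frac{\sqrt{2d\log u}}\beta,\ \frac{d\log u}{\beta^2\varepsilon^2}\Big\}. \tag{4}
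$$

**Theorem 4.2 (RC with PE).** *For all $m,t\ge1$ and $\rho\le B\le\rho\sqrt t$,*

$$
\operatorname{Rad}_m(\mathcal F_{\rm PE})-\operatorname{Rad}_m(\mathcal F_{\rm Q})\ \le\ \operatorname{Rad}_m(\mathcal F_{\rm ctx})\ \le\ C\,\Psi_{1-\gamma}(0).
$$

*Under Assumption 4.2,*

$$
\operatorname{Rad}_m(\mathcal F_{\rm ctx})\ge c\,\Psi_{1+\gamma}(0),\qquad \operatorname{Rad}_m(\mathcal F_{\rm PE})\ge c\big(m^{-1/2}+\Psi_{1+\gamma}(0)\big).
$$

Since $\gamma$ is arbitrary, the exponents match. Together with Theorem 4.1, this determines the RC of $\mathcal F_{\rm PE}$ as well as that of $\mathcal F_{\rm ctx}$.

The proof distinguishes two kinds of prompts. We state its steps for general $\varepsilon$, so that they also serve Section 4.3. On the first kind of prompt, no admissible model and no attack can focus the attention.

**Definition 4.2 (Diffuse Prompt).** Let $u_0\le u\le t$, $L=\sqrt{2\log u}$ and $L_-=(1-\gamma)L$. For $i\le t$ put

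$$
\phi_i(\nu)=\frac1t e^{\nu^\top x_i-\|\nu\|^2/2},\qquad \omega_i=r_i^{d+1}\sup_{\|\nu\|\le L_-}\phi_i(\nu),
$$

and let $J_0=\{i\le t:\|x_i\|\le L\}$. A prompt is *$u$-diffuse* if:

- (D1) $\beta(\|x_q\|+\varepsilon+\rho)(1+\|\mu\|)\le L_-$.
- (D2) $\Lambda\le L^2$, and $\sum_{i\le t}\phi_i(\nu)\ge e^{-C_1L}$ whenever $\|\nu\|\le L_-$.
- (D3) $\sum_{i\in[t]\setminus J_0}\omega_i\le u^{-\gamma^2/2}$ and $\sum_{i\in J_0}\omega_i^2\le u^{1-\gamma^2/2}/t$.

Here $u_0$ and $C_1$ are large constants. In particular, $L_-\ge1$.

**Lemma 4.2 (Most Prompts Are Diffuse).** *A prompt fails to be $u$-diffuse with probability at most $Ce^{-(1-\gamma)^3I(u,\varepsilon)}$.*

On a diffuse prompt, the effect of the PE is controlled by an operator of small Hilbert–Schmidt norm. To state this we linearize by a power series, a device familiar from kernel methods (Shalev-Shwartz et al., 2011). Let

$$
\Phi(\xi)=\big((\xi_i/2R)^\alpha\big)_{\alpha,i}\in\ell_2,
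$$

where $i\le t$ and $\alpha$ ranges over nonzero multi-indices in $d+2$ variables. Each entry is at most $2^{-|\alpha|}\|\xi_i\|/R$ in absolute value. Hence $\Phi(0)=0$ and $\|\Phi(\xi)\|\le CB$. We write $\xi^J$ for $\xi$ with the rows outside $J$ set to zero.

**Lemma 4.3 (Effect of PE on a Diffuse Prompt).** *Let $X$ be $u$-diffuse, $J\subseteq[t]$, and $\mathcal E=e^{CL(1+\varepsilon)}$. There is an operator $\Gamma$ on $\ell_2$ with $\|\Gamma\|_{\rm HS}^2\le\mathcal E\sum_{i\in J}\omega_i^2$ such that, for all admissible $\vartheta,\xi,\tilde\xi$ and all attacks,*

$$
|g_{\vartheta,\xi}(X')-g_{\vartheta,\xi^J}(X')|\le\mathcal E\sum_{i\in[t]\setminus J}\omega_i, \tag{5}
$$

$$
|g_{\vartheta,\xi^J}(X')-g_{\vartheta,\tilde\xi^J}(X')|\le\|\Gamma(\Phi(\xi)-\Phi(\tilde\xi))\| . \tag{6}
$$

A single $\Gamma$ works for all attacks, so (6) survives the supremum in the adversarial loss.

For the lower bound we fix $\theta$ and train only the PE. Take

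$$
W_{\rm in}^\top(x,y)=(e_1^\top x)e_1+ye_2,\quad K=\beta e_1e_2^\top,\quad W_V=e_3e_1^\top,\quad W_c=e_1 .
$$

Set $p_{t+1}=0$ and $p_i=v_ie_3$ for $i\le t$, where $v$ ranges over $\mathcal V=\{v\in[0,\rho]^t:\|v\|\le B\}$. Under Assumption 4.2, the prediction is

$$
f_v(X')=\sum_{i\le t}a_i(\tau)v_i,\qquad a_i(\tau)=\frac{e^{\tau y_i}}{1+\sum_{l\le t}e^{\tau y_l}},\qquad \tau=\beta x'_{q,1}. \tag{7}
$$

**Definition 4.3 (Condensed Prompt).** Let $k=\lceil t/T\rceil$ and $a_*=\gamma/2424$. A prompt is *condensed* if $y_q\le-1$ and the $k$ examples with the largest labels have total weight at least $a_*$ at $\tau_*=\beta(x_{q,1}+\varepsilon)$.

**Lemma 4.4 (Some Prompts Are Condensed).** *A prompt is condensed with probability $\pi\ge ce^{-(1+\gamma)^3I(T,\varepsilon)}$.*

**Proposition 4.1 (PE Fits Signs on Condensed Prompts).** *Let $G_v(X)=\sup_{X'}f_v(X')$ if $X$ is condensed, and $G_v(X)=0$ otherwise. Then*

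$$
\operatorname{Rad}_m\{G_v:v\in\mathcal V\}\ge\begin{cases}c\,\pi,&m\le B^2/\rho^2,\\ c\min\{\pi,\ B\sqrt{\pi/m}\},&m>B^2/\rho^2.\end{cases}
$$

These statements and Theorem 4.2 are proved in Appendices C.3–C.8.

### 4.3 ARC for Transformer

**Theorem 4.3 (ARC without PE).** *For all $m,t\ge1$ and $\varepsilon\ge0$, both $\operatorname{Rad}_m$ and $\operatorname{Gap}_m$ of $\mathcal L_{\rm NoPE}$ and of $\mathcal L_{\rm Q}$ are at most*

$$
C(1+\varepsilon)^{10}\sqrt{d_m/m}.
$$

*Under Assumption 4.2, they are at least $c/\sqrt m$.*

**Theorem 4.4 (ARC with PE).** *For all $m,t\ge1$, $\varepsilon\ge0$ and $\rho\le B\le\rho\sqrt t$,*

$$
c\,\Psi_{1+\gamma}(\varepsilon)\ \le\ \operatorname{Rad}_m(\mathcal L_{\rm ctx})\ \le\ C\,d_m(1+\varepsilon)^{13}\,\Psi_{1-\gamma}(\varepsilon).
$$

*Moreover, $\operatorname{Rad}_m(\mathcal L_{\rm PE})$ and $\operatorname{Gap}_m(\mathcal L_{\rm PE})$ both lie between*

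$$
c\big(m^{-1/2}+\Psi_{1+\gamma}(\varepsilon)\big)\qquad\text{and}\qquad C\,d_m(1+\varepsilon)^{13}\big(m^{-1/2}+\Psi_{1-\gamma}(\varepsilon)\big).
$$

*The lower bounds require Assumption 4.2.*

The lower bound explains how an attack and a PE reinforce each other. By lengthening the query, the attacker sharpens the attention. Different prompts then attend to different positions, and the PE can fit each prompt separately.

## 5 Consequences

In this section Assumption 4.2 holds and $d,\beta,\rho,d_m$ are fixed. The proofs are in Appendix C.9.

**Corollary 5.1 (Bounded Frobenius Norm).** *Let $B=\rho$ and $t\to\infty$. Then*

$$
\sup_m\sqrt m\,\operatorname{Rad}_m(\mathcal F_{\rm ctx})=\exp\Big(-(1+o(1))\frac{\sqrt{(d/2)\log t}}{\beta}\Big).
$$

*Under attack, there are three regimes:*

| Budget | $\sup_m\sqrt m\,\operatorname{Rad}_m(\mathcal L_{\rm ctx})$ |
|---|---|
| $\varepsilon\ll(\log t)^{1/4}$ | $\exp\big(-(1+o(1))\sqrt{(d/2)\log t}/\beta\big)$ |
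| $(\log t)^{1/4}\ll\varepsilon\ll\sqrt{\log t/\log\log t}$ | $\exp\big(-(1+o(1))\,d\log t/(2\beta^2\varepsilon^2)\big)$ |
| $\varepsilon\ge\sqrt{\log t}$ | between $c$ and $Cd_m\varepsilon^{13}$ |

**Corollary 5.2 (Bounded Rows).** *Let $B=\rho\sqrt t$, $\varepsilon=0$ and $m\to\infty$. Then $\sup_t\operatorname{Rad}_m(\mathcal F_{\rm PE})$ and $\sup_t\operatorname{Gap}_m(\mathcal L_{\rm PE})$ are both*

$$
\exp\Big(-(1+o(1))\frac{\sqrt{2d\log m}}\beta\Big).
$$

A gap of at most $\eta$ at all lengths therefore needs $\exp\big((1+o(1))\beta^2\log^2(1/\eta)/(2d)\big)$ prompts. Without PE it needs $\Theta(\eta^{-2})$.

**Corollary 5.3 (PE and Attack Together).** *Let $B=\rho\sqrt t$, $t\ge2$ and $\varepsilon=\sqrt{\log t}$. Then*

$$
c\min\{1,\sqrt{t/m}\}\le\operatorname{Gap}_m(\mathcal L_{\rm PE})\le Cd_m(\log t)^{13/2}\sqrt{t/m}.
$$

A sufficiently small fixed gap thus needs $\Omega(t)$ prompts. With the same attack and no PE, $O(\log^{10}t)$ prompts suffice. With the same PE and no attack, $O(1)$ prompts suffice.

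## 6 Conclusion

We determined the exponents of the clean and adversarial complexity added by a trainable PE, assuming only bounded weights. The cost is governed by the probability that attention can be made to condense.

The results have three limits. We do not track the dependence of the constants on $d,\beta,\rho$, and the factor $d_m(1+\varepsilon)^{13}$ is not optimized. When $\Psi$ is below $m^{-1/2}$, our lower bound on the cost concerns the class of differences and does not bound $\operatorname{Rad}_m(\mathcal F_{\rm PE})-\operatorname{Rad}_m(\mathcal F_{\rm Q})$ from below. Finally, our lower bounds concern uniform convergence, and a particular training algorithm may generalize better.

# Appendix

## A Definitions

We regard $\mu$ and $y_q$ as part of the random prompt, although the model sees neither. Our classes depend continuously on finitely many parameters, so all suprema may be taken over countable sets.

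For $n\ge1$, let $\Theta=(\lambda,\vartheta_1,\dots,\vartheta_n)$ and $\Xi=(\xi^1,\dots,\xi^n)$, where $\|\lambda\|_1\le1$ and all $\vartheta_k,\xi^k$ are admissible. Put

$$
f_{\Theta,\Xi}=\sum_{k\le n}\lambda_k\,\sigma(g_{\vartheta_k,\xi^k}).
$$

We treat two cases together.

- **Clean case.** Here $n=1$, $\varepsilon=0$ and $F_{\Theta,\Xi}=f_{\Theta,\Xi}$. By (2), $\mathcal F_{\rm Q}$ lies in the convex hull of $\{F_{\Theta,0}\}$, and $\mathcal F_{\rm ctx}$ lies in that of $\{F_{\Theta,\Xi}-F_{\Theta,0}\}$. Taking convex hulls does not change RC.
- **Adversarial case.** Here $n=d_m$ and $F_{\Theta,\Xi}=\tilde\ell_{f_{\Theta,\Xi}}$. Then $\mathcal L_{\rm Q}\subseteq\{F_{\Theta,0}\}$ and $\mathcal L_{\rm ctx}\subseteq\{F_{\Theta,\Xi}-F_{\Theta,0}\}$.

The metric $\operatorname{dist}$ on pairs $(\Theta,\Xi)$ is the maximum of the $\ell_1$ distance in $\lambda$ and the $\ell_\infty$ distance in the other coordinates.

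## B Useful Lemmas

For real functions $\psi_1,\dots,\psi_m$ on a set $\mathcal S$, write $\mathfrak R(\psi,\mathcal S)=\mathbb E_\zeta\sup_{s\in\mathcal S}\sum_j\zeta_j\psi_j(s)$. The following facts are standard. Unless another source is given, see Vershynin (2018) and Boucheron et al. (2013).

**Lemma B.1 (Contraction).**

(a) If $|\psi_j(s)-\psi_j(s')|\le|\psi'_j(s)-\psi'_j(s')|$ for all $j,s,s'$, then $\mathfrak R(\psi,\mathcal S)\le\mathfrak R(\psi',\mathcal S)$.

(b) (Maurer, 2016, Theorem 3 and Section 4.3.) Suppose that $\varphi:\mathcal S\to\ell_2$ satisfies $\|\varphi\|\le1$, and that $|\psi_j(s)-\psi_j(s')|\le\|\Gamma_j(\varphi(s)-\varphi(s'))\|$ for linear operators $\Gamma_j$. Then $\mathfrak R(\psi,\mathcal S)\le(2\sum_j\|\Gamma_j\|_{\rm HS}^2)^{1/2}$.

**Lemma B.2 (Dudley's Integral).** If $\psi_j$ is $L_j$-Lipschitz on a metric space $\mathcal S$ with covering numbers $N(\eta)$, then

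$$
\mathfrak R(\psi,\mathcal S)\le C\Big(\sum_jL_j^2\Big)^{1/2}\int_0^\infty\sqrt{\log N(\eta)}\,d\eta .
$$

**Lemma B.3 (Finite Unions).** If $|\psi_j|\le b$ and $\mathcal S=\bigcup_{l\le N}\mathcal S_l$, then

$$
\mathfrak R(\psi,\mathcal S)\le\max_l\mathfrak R(\psi,\mathcal S_l)+b\sqrt{2m\log N}.
$$

Indeed, by bounded differences, each of the $N$ suprema is sub-Gaussian about its mean with variance proxy $mb^2$.

**Lemma B.4 (Symmetrization).** For any $g_0,g_1\in\mathcal G$,

$$
\operatorname{Gap}_m(\mathcal G)\le4\operatorname{Rad}_m(\mathcal G)+\sqrt{\operatorname{Var}(g_0)/m},
$$

$$
\frac{\mathbb E|g_1-g_0|}{\sqrt{8m}}\le\operatorname{Rad}_m(\mathcal G)\le2\operatorname{Gap}_m(\mathcal G)+\frac{\sup_{g}|\mathbb Eg|}{\sqrt m}.
$$

The lower bound follows from Khintchine's inequality applied to the pair $\{g_0,g_1\}$.

**Lemma B.5 (Sobolev Embedding).** If $U$ is a smooth vector-valued function on a ball $\mathcal B\subset\mathbb R^d$ of radius at least 1, then

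$$
\sup_{\mathcal B}\|U\|^2\le C_d\sum_{|\alpha|\le d}\int_{\mathcal B}\|\partial^\alpha U\|^2 .
$$

See Adams and Fournier (2003) for a unit ball. Every point of $\mathcal B$ lies in a unit ball contained in $\mathcal B$, so $C_d$ does not depend on the radius.

## C Proofs

### C.1 Proof of Lemma 4.1

Since $r_i^2/8\le(1+\|x_i\|^2)/4$, we have $\mathbb Ee^\Lambda\le C$. As $\Lambda\ge0$, the moment bounds follow.

On an attacked prompt, $\|\bar x'\|\le M$ and $\|z_i'\|\le Mr_i$. Hence $|s_i|\le CM^2r_i$ and $|w^\top z_i'+v_i|\le CMr_i$. Put $V=\sum_ia_ir_i^2$, and let $\operatorname{avg}$ denote the uniform average over $i\le t+1$.

We use the Donsker–Varadhan change of measure. Jensen's inequality gives $\operatorname{avg}r_i\le\sqrt{8\Lambda}$ and

$$
\mathrm{KL}:=\sum_ia_i\log((t+1)a_i)=\sum_ia_is_i-\log\operatorname{avg}e^{s_i}\le\sum_ia_is_i-\operatorname{avg}s_i\le CM^2(\sqrt V+\sqrt\Lambda).
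$$

It also gives

$$
\frac V8-\mathrm{KL}=\sum_ia_i\log\frac{e^{r_i^2/8}}{(t+1)a_i}\le\Lambda .
$$

Together these imply $V\le CM^4$. Therefore $|g|\le CM\sqrt V\le CM^3$.

Now move along a segment of admissible parameters of $\ell_\infty$ length $\delta$. The derivatives of the $i$-th score and value are at most $CM^2r_i\delta$ and $CMr_i\delta$. The derivative of $g$ is the $a$-mean of the value derivatives plus the $a$-covariance of the values and the score derivatives. It is therefore at most $CM^3V\delta\le CM^7\delta$ in absolute value. ∎

Since $|y_q|\le M^2$, the lemma gives the following in both cases of Appendix A:

$$
|F_{\Theta,\Xi}|\le CM^6,\qquad F\text{ is }CM^{10}\text{-Lipschitz for }\operatorname{dist}, \tag{8}
$$

$$
|F_{\Theta,\Xi}-F_{\Theta,\tilde\Xi}|\le CM^3\max_k\sup_{X'}|g_{\vartheta_k,\xi^k}(X')-g_{\vartheta_k,\tilde\xi^k}(X')| . \tag{9}
$$

### C.2 Proof of Theorems 4.1 and 4.3

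**Upper bounds.** The set of all $\Theta$ has diameter at most $C$ in a normed space of dimension at most $Cn$. Thus $\log N(\eta)\le Cn\log(C/\eta)$ below its diameter. Lemma B.2, (8) and Jensen's inequality give

$$
\operatorname{Rad}_m\{F_{\Theta,0}\}\le C\sqrt{n\,\mathbb EM^{20}/m}\le C(1+\varepsilon)^{10}\sqrt{n/m}.
$$

This proves part 1 of Theorem 4.1 and the RC upper bound of Theorem 4.3. The bound on the gap follows from Lemma B.4 with $g_0=y_q^2$, the loss of the zero model.

For part 2, the maps from $(W_{\rm in},K)$ to $A$ and $w$ are $C$-Lipschitz. Each $\vartheta_k$ therefore ranges over a set of diameter $C\delta$. The same argument bounds the RC of each unit by $C\delta/\sqrt m$. Summing with the weights $|W_{c,k}|$ proves the claim.

**Lower bounds.** Take $W_{\rm in}^\top(x,y)=(e_1^\top x)e_1$, $W_V=e_1e_1^\top$, $W_c=e_1$, $K=\beta e_1e_1^\top$ and $P=0$. Then $f=\sigma(g)$, where $g$ is the average of the $x_{i,1}$ with weights proportional to $e^{\beta x_{q,1}x_{i,1}}$.

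By the law of large numbers, $g\to\beta x_{q,1}$ almost surely as $t\to\infty$. Also $\mathbb P(g\ge1)>0$ for each $t$. Hence $\inf_t\mathbb P(g\ge1)>0$. Applying Lemma B.4 to $\{0,f\}$ gives $\operatorname{Rad}_m(\mathcal F_{\rm NoPE})\ge c/\sqrt m$.

As $g$ does not depend on $\mu$, the event $\{g\ge1,\ y_q\le0\}$ has probability at least $c$. On it, $\tilde\ell_f-\tilde\ell_0\ge1$. So $\operatorname{Rad}_m(\mathcal L_{\rm NoPE})\ge c/\sqrt m$. The zero model alone has gap at least $c/\sqrt m$, because $y_q^2$ has positive variance and a finite fourth moment.

Finally, take instead $K=\beta e_3e_1^\top$ and $p_{t+1}=\rho e_3$. The scores are $\beta\rho x_{i,1}$ with the query row and $0$ without it. Thus $f_{\theta,P^\circ}-f_{\theta,0}\to\beta\rho$ almost surely. For each $t$, this difference is positive when the $x_{i,1}$ are positive and distinct. By Fatou's lemma, its $L^1$ norm is bounded below uniformly in $t$, and Lemma B.4 applies. ∎

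### C.3 Proof of Lemma 4.2

**(D1).** If (D1) fails, then $r=\|x_q\|+\rho$ and $s=(1+\|\mu\|)/(1-\gamma)$ are feasible in Definition 4.1. The standard Gaussian vector $Y=(x_q,\sqrt d\,\mu)$ then satisfies

$$
(\|Y\|+C)^2\ge2(1-\gamma)^2I(u,\varepsilon).
$$

Since $\mathbb E\exp((1-\gamma)(\|Y\|+C)^2/2)<\infty$, this event has probability at most $Ce^{-(1-\gamma)^3I(u,\varepsilon)}$.

**(D2).** Markov's inequality gives $\mathbb P(\Lambda>L^2)\le Cu^{-2}$.

At most $CL^d$ unit lattice cubes meet the ball $\|\nu\|\le L_-$. If such a cube contains a point $\nu$ of the ball, its expected number of examples is at least

$$
te^{-\|\nu\|^2/2-CL}\ge u^{\gamma}e^{-CL}\ge u^{\gamma/2}.
$$

By Chernoff's bound, every cube holds at least half its expected number, except with probability $CL^de^{-u^{\gamma/2}/8}$. An example in the cube of $\nu$ has $\nu^\top x_i\ge\|\nu\|^2-\sqrt d\,L$. Summing over these examples gives $\sum_i\phi_i(\nu)\ge e^{-C_1L}$.

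**(D3).** Maximizing over $\nu$ gives

$$
\omega_i=t^{-1}r_i^{d+1}\exp\big(\|x_i\|^2/2-(\|x_i\|-L_-)_+^2/2\big),
$$

which increases with $\|x_i\|$. Integrating against the Gaussian density, we get

$$
\mathbb E\sum_{i\in[t]\setminus J_0}\omega_i\le C\int_L^\infty r^{2d}e^{-(r-L_-)^2/2}dr\le CL^{2d}u^{-\gamma^2},\qquad \mathbb E\sum_{i\in J_0}\omega_i\le CL^{2d+1}.
$$

For $i\in J_0$ we also have $\omega_i\le CL^{d+1}u^{1-\gamma^2}/t$. By Markov's inequality, (D3) fails with probability at most $CL^{3d+2}u^{-\gamma^2/2}$.

Thus (D2) and (D3) fail with probability at most $Cu^{-c}$. By (4), this is at most $Ce^{-I(u,\varepsilon)}$. ∎

### C.4 Proof of Lemma 4.3

The constant in $\mathcal E$ may grow from line to line. By (D1) and (D2), $\|\bar x'\|,\|\mu\|\le CL$ and $M\le CL^2$.

**Step 1: removing the denominator.** Write $A^\top\bar x'=(\kappa,\kappa_0)\in\mathbb R^d\times\mathbb R$ and $\nu=\kappa+\kappa_0\mu$. By (3) and (D1), $\|\kappa\|\le L$ and $\|\nu\|\le L_-$. For $i\le t$,

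$$
s_i=\nu^\top x_i+\kappa^\top\delta_i+\bar x'^\top b_i .
$$

Divide the numerator and denominator of the softmax average (2) by $te^{\|\nu\|^2/2}$, and write $g_\xi=N_\xi/Z_\xi$. By (D2), $Z_\xi\ge e^{-C_1L-L\varepsilon-CL}\ge1/\mathcal E$. We have the identity

$$
g_\xi-g_{\tilde\xi}=\frac{(N_\xi-N_{\tilde\xi})-g_{\tilde\xi}(Z_\xi-Z_{\tilde\xi})}{Z_\xi}.
$$

The query token cancels in both differences, and $|g_{\tilde\xi}|\le\mathcal E$ by Lemma 4.1. Define

$$
U_i=\phi_i(\nu)e^{\kappa^\top\delta_i}(1,z_i'),\qquad \chi_0(b,v)=e^{\bar x'^\top b},\qquad \chi_1(b,v)=ve^{\bar x'^\top b}.
$$

Then

$$
|g_\xi-g_{\tilde\xi}|\le\mathcal E\sum_{l\in\{0,1\}}\Big\|\sum_{i\le t}U_i\big(\chi_l(\xi_i)-\chi_l(\tilde\xi_i)\big)\Big\| . \tag{10}
$$

We have $\|U_i\|\le\mathcal E\omega_i$, and $|\chi_l|\le\mathcal E$ on admissible rows. Taking $\tilde\xi=\xi^J$ proves (5).

**Step 2: linearizing.** The functions $\chi_l$ are entire and bounded by $\mathcal E$ on the complex polydisc of radius $4R$. By Cauchy's estimate, the coefficient of $(\xi_i/2R)^\alpha$ in $\chi_l(\xi_i)$ is at most $\mathcal E2^{-|\alpha|}$ in absolute value. With $D=\Phi(\xi)-\Phi(\tilde\xi)$, inequality (10) gives

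$$
|g_{\xi^J}-g_{\tilde\xi^J}|\le\mathcal E\sum_{\alpha\ne0}2^{-|\alpha|}\Big\|\sum_{i\in J}U_iD_{\alpha,i}\Big\| . \tag{11}
$$

**Step 3: removing $\vartheta$ and the attack.** For $\eta\in\mathbb R^t$, define the positive semidefinite form

$$
\mathsf q(\eta)=\sum_{|\alpha|\le d}\int_{\|\nu\|\le L_-}\Big\|\sum_{i\in J}\partial^\alpha\phi_i(\nu)\,(1,z_i)\,\eta_i\Big\|^2d\nu+\sum_{i\in J}\omega_i^2\eta_i^2 .
$$

It depends on neither the parameters nor the attack. We have

$$
\|U_i-\phi_i(\nu)(1,z_i)\|\le\mathcal E\omega_i\|\delta_i\| .
$$

Apply Lemma B.5 to $\sum_{i\in J}\phi_i(\nu)(1,z_i)\eta_i$. Apply Cauchy–Schwarz and $\sum_i\|\delta_i\|^2\le\varepsilon^2$ to the remainder. This yields

$$
\Big\|\sum_{i\in J}U_i\eta_i\Big\|^2\le\mathcal E\,\mathsf q(\eta).
$$

For $|\alpha|\le d$ we have $|\partial^\alpha\phi_i(\nu)|\le C(1+\|x_i-\nu\|)^d\phi_i(\nu)\le CL^dr_i^d\phi_i(\nu)$. Also $\|(1,z_i)\|\le CLr_i$. Hence $\operatorname{tr}\mathsf q\le\mathcal E\sum_{i\in J}\omega_i^2$.

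Finally, (11) and Cauchy–Schwarz give

$$
|g_{\xi^J}-g_{\tilde\xi^J}|^2\le\mathcal E\sum_{\alpha\ne0}2^{-|\alpha|}\mathsf q(D_{\alpha,\cdot}).
$$

The right side is a positive semidefinite form in $D$ with trace at most $2^{d+2}\mathcal E\operatorname{tr}\mathsf q$. We take $\Gamma$ to be its square root. ∎

### C.5 Upper Bounds in Theorems 4.2 and 4.4

We bound the RC of $\{F_{\Theta,\Xi}-F_{\Theta,0}\}$ by splitting the Rademacher sum between the diffuse prompts and the others.

**Diffuse prompts.** Condition on the sample, and let $\mathcal D$ index its $u$-diffuse prompts. Suppose each $j\in\mathcal D$ is given a set $J_j$ for which that prompt's weights satisfy

$$
\sum_{i\in[t]\setminus J_j}\omega_i\le\Delta_1,\qquad \sum_{i\in J_j}\omega_i^2\le\Delta_2^2 .
$$

We claim that

$$
\frac1m\mathbb E_\zeta\sup_{\Theta,\Xi}\sum_{j\in\mathcal D}\zeta_j(F_{\Theta,\Xi}-F_{\Theta,0})(X^{(j)})\le n\mathcal E\Big(\Delta_1+\frac{B\Delta_2+1/u}{\sqrt m}\Big). \tag{12}
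$$

By (5) and (9), replacing the $j$-th function by

$$
\psi_j(\Theta,\Xi)=(F_{\Theta,\Xi^{J_j}}-F_{\Theta,0})(X^{(j)})
$$

costs at most $\mathcal E\Delta_1$. Let $\Gamma_j$ be the operator of Lemma 4.3. By (6), (8) and (9), we have $|\psi_j|\le\mathcal EB\Delta_2$ and

$$
|\psi_j(\Theta,\Xi)-\psi_j(\tilde\Theta,\tilde\Xi)|^2\le\mathcal En\|\Theta-\tilde\Theta\|^2+\mathcal E\sum_{k\le n}\|\Gamma_j(\Phi(\xi^k)-\Phi(\tilde\xi^k))\|^2 .
$$

Partition the range of $\Theta$ into at most $(Cnu)^{Cn}$ cells of Euclidean diameter at most $1/u$. On a cell containing $\Theta_0$, the vector

$$
\Big(u(\Theta-\Theta_0),\ \ \frac{(\Phi(\xi^k))_{k\le n}}{B\sqrt n}\Big)
$$

has norm at most $C$. In these coordinates, the increments of $\psi_j$ are bounded by an operator of squared Hilbert–Schmidt norm at most $\mathcal En^2(u^{-2}+B^2\Delta_2^2)$.

Lemma B.1(b) bounds the expected supremum on each cell by $\mathcal En\sqrt m\,(1/u+B\Delta_2)$. Lemma B.3 adds at most

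$$
\mathcal EB\Delta_2\sqrt{mn\log(Cnu)}\le\mathcal En\sqrt m\,B\Delta_2 .
$$

This proves (12).

Now fix $c_0>0$ so small that the factor $\mathcal E$ in (12) is at most $Cu^{\gamma^2/8}$ whenever $\varepsilon\le c_0L$. If $u<u_0$ or $\varepsilon>c_0L$, we instead declare that no prompt is diffuse. In that situation $I(u,\varepsilon)\le C$ by (4), so the probability bound of Lemma 4.2 still holds. In every case, Hölder's inequality gives

$$
\mathbb E\big[M^k\mathbf 1\{\text{not }u\text{-diffuse}\}\big]\le C_k(1+\varepsilon)^ke^{-(1-\gamma)^4I(u,\varepsilon)}. \tag{13}
$$

**First term of $\Psi$.** Take $u=T$, and let $J_j$ be the set $J_0$ of prompt $j$. By (D3) and $B^2T\le\rho^2mt$, we may take $\Delta_1=T^{-\gamma^2/2}$ and $B\Delta_2/\sqrt m\le\rho T^{-\gamma^2/4}$. The diffuse prompts then contribute at most

$$
CnT^{-\gamma^2/8}\le Cne^{-I(T,\varepsilon)}.
$$

By (8) and (13), the other prompts contribute at most $C(1+\varepsilon)^6e^{-(1-\gamma)^4I(T,\varepsilon)}$ in expectation.

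**Second term of $\Psi$.** Take $u=t$ and $J_j=[t]$. By (D3), we may take $\Delta_1=0$ and $\Delta_2^2=2t^{-\gamma^2/2}$. Since $B\ge\rho$, the diffuse prompts contribute at most

$$
CnB\,t^{-\gamma^2/8}/\sqrt m\le CnB\,e^{-I(t,\varepsilon)/2}/\sqrt m .
$$

For the other prompts we use covering numbers. Round each coordinate of $\xi^k$ toward zero to a multiple of $\eta$. This preserves admissibility. After division by $\eta$, we obtain an integer vector of length $(d+2)t$. Its $\ell_1$ norm is at most its squared $\ell_2$ norm, and hence at most $(RB/\eta)^2$. Its entries are at most $R/\eta$ in absolute value. Counting such vectors in these two ways gives, for $\eta$ below the diameter,

$$
\log N(\eta)\le Cn\Big(\log\frac C\eta+\min\Big\{\frac{B^2\log(2t)}{\eta^2},\ t\log\frac C\eta\Big\}\Big).
$$

Splitting Dudley's integral at $\eta=t^{-1/2}$ bounds it by $C\sqrt n\,B\log^{3/2}(2t)$. By Lemma B.2, (8) and (13), these prompts contribute at most

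$$
C\sqrt n\,(1+\varepsilon)^{10}\log^{3/2}(2t)\,\frac B{\sqrt m}\,e^{-(1-\gamma)^4I(t,\varepsilon)/2}.
$$

By (4), $\log(2t)\le C(1+\varepsilon)^2(1+I(t,\varepsilon))^2$. The polynomial in $I$ is absorbed by lowering the exponent slightly. Combining the two bounds, we obtain

$$
\operatorname{Rad}_m\{F_{\Theta,\Xi}-F_{\Theta,0}\}\le Cn(1+\varepsilon)^{13}\,\Psi_{(1-\gamma)^5}(\varepsilon).
$$

Running the proof with $\gamma/5$ gives the stated bounds for $\mathcal F_{\rm ctx}$ and $\mathcal L_{\rm ctx}$. The remaining upper bounds follow from the inclusions $\mathcal F_{\rm PE}\subseteq\mathcal F_{\rm Q}+\mathcal F_{\rm ctx}$ and $\mathcal L_{\rm PE}\subseteq\mathcal L_{\rm Q}+\mathcal L_{\rm ctx}$, Theorem 4.3 and Lemma B.4. ∎

### C.6 Proof of Lemma 4.4

Let $L=\sqrt{2\log T}$, and let $(r,s)$ attain $I(T,\varepsilon)$. Consider the event

$$
x_{q,1}\ge r+1,\qquad \mu_1\le-(1+\gamma)(s+1+1/\beta),\qquad \sum_{l\ge2}\mu_lx_{q,l}\le0 .
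$$

By Gaussian tail bounds, its probability is at least $ce^{-(1+\gamma)^3I(T,\varepsilon)}$. On it, $y_q\le-1$ and $U:=\tau_*\|\mu\|\ge(1+\gamma)(1+L)$.

Condition on $(x_q,\mu)$ in this event. The scores are $\tau_*y_i=UY_i$, with $Y_i$ i.i.d. standard normal of density $\varphi$. Choose $z\ge0$ with $\mathbb P(Y_1>z)=k/(2t)$. Then $z\le\sqrt{2\log(t/k)}\le L$, so $U-z\ge\gamma(1+z)$. Put

$$
N=\#\{i:Y_i>z\},\qquad W_+=\sum_{Y_i>z}e^{U(Y_i-z)},\qquad W_-=\sum_{Y_i\le z}e^{U(Y_i-z)} .
$$

The Mills ratio bound $\varphi(z)\le(1+z)\mathbb P(Y_1>z)$ gives

$$
\mathbb EW_-=t\int_0^\infty e^{-Ux}\varphi(z-x)\,dx\le\frac{t\varphi(z)}{U-z}\le\frac k{2\gamma}.
$$

We have $\mathbb EN=k/2$ and $\mathbb EN^2\le3(k/2)^2$. The Paley–Zygmund inequality gives $\mathbb P(N>k/4)\ge1/12$. By Markov's inequality, each of the events $N>24k$ and $W_->24k/\gamma$ has probability at most $1/48$. So, with probability at least $1/24$,

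$$
k/4<N\le24k,\qquad W_-\le24k/\gamma .
$$

On this event $W_+\ge k/4$, and the $k$ largest terms sum to at least $W_+/24$. The total weight, including the query token, is

$$
W_++W_-+e^{-Uz}\le W_+(1+96/\gamma+4)\le101W_+/\gamma .
$$

The ratio is at least $\gamma/2424=a_*$. ∎

### C.7 Proof of Proposition 4.1

**A leakage bound.** Suppose $t'$ of the examples are placed in uniformly random order on $t'$ given positions. Let $D$ be a fixed subset of these positions. Then

$$
\mathbb E\sup_{\tau\in\mathbb R}\sum_{i\in D}a_i(\tau)\le4\sqrt{|D|/t'} . \tag{14}
$$

To see this, list these examples by decreasing label, and let $\iota_l$ indicate that the $l$-th lands in $D$. For $\tau\ge0$, the weights are nonincreasing along the list and sum to at most 1. Summation by parts bounds their sum over $D$ by $\max_l(\iota_1+\dots+\iota_l)/l$.

By exchangeability, these averages form a reverse martingale. Doob's $L^2$ inequality bounds the mean of their maximum by $2(\mathbb E\iota_1^2)^{1/2}=2\sqrt{|D|/t'}$. Reversing the list handles $\tau<0$ and proves (14).

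**Setup.** Put $p_*=a_*^2/128$, so that $4\sqrt{2p_*}=a_*/2$. Condition on every prompt up to the order of its examples. This determines which prompts are condensed, and we number them $1,\dots,m_1$. Their orders remain independent and uniform.

Let $J_j$ be the set of positions of the $k$ largest labels in prompt $j$. Write $G_j(v)=G_v(X^{(j)})$, which is nondecreasing in $v$. With the expectation over signs and orders, we show that

$$
\mathbb E\sup_{v\in\mathcal V}\sum_{j\le m_1}\zeta_jG_j(v)\ge c\,m_1\min\Big\{1,\frac B{\sqrt{m_1k}}\Big\} \tag{15}
$$

in each of the following two cases.

**Case 1: $1\le m_1k\le2t$.** Let $m_0=\lceil p_*m_1/2\rceil$ and $h=\min\{\rho,B/\sqrt{m_1k}\}$. Let $v$ equal $h$ on the union of those $J_j$ with $j\le m_0$ and $\zeta_j=1$, and $0$ elsewhere. Then $v\in\mathcal V$. Terms with $j>m_0$ have mean zero.

Fix $j\le m_0$. If $\zeta_j=1$, then $G_j(v)\ge ha_*$. If $\zeta_j=-1$, the support of $v$ has size at most $(m_0-1)k\le p_*t$ and is independent of the order of prompt $j$. By (14), the conditional mean of $G_j(v)$ is then at most $ha_*/2$. Hence $\mathbb E[\zeta_jG_j(v)]\ge ha_*/4$, and summing over $j\le m_0$ proves (15).

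**Case 2: $k=1$ and $m_1>2t$.** Write $J_j=\{i_j\}$. Let $D=\{1,\dots,\lceil p_*t\rceil\}$ and $h=B/\sqrt t\le\rho$. Define $v\in\mathcal V$ by

$$
v_i=h\,\mathbf 1\Big\{i\in D,\ \sum_{j:\,i_j=i}\zeta_j>0\Big\}.
$$

Fix $j$, and let $v^\pm$ be this vector when $\zeta_j=\pm1$. Then

$$
\mathbb E[\zeta_jG_j(v)]=\tfrac12\,\mathbb E\big[G_j(v^+)-G_j(v^-)\big],
$$

and the difference is always nonnegative. Call $j$ *pivotal* if the signs of the other prompts at position $i_j$ sum to $0$ or $1$.

A sum of $l$ independent signs lies in $\{0,1\}$ with probability at least $c/\sqrt{1+l}$. By Jensen's inequality, $j$ is therefore pivotal with probability at least $c/\sqrt{1+m_1/t}\ge c\sqrt{t/m_1}$. By symmetry among positions, this event is independent of the order of prompt $j$.

If $j$ is pivotal and $i_j=i\in D$, then $v_i^+=h$ and $v_i^-=0$. Consequently,

$$
G_j(v^+)-G_j(v^-)\ge h\Big(a_*-\sup_\tau\sum_{l\in D\setminus\{i\}}a_l(\tau)\Big).
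$$

Given $i_j=i$, apply (14) to the other $t-1$ examples. The supremum has mean at most $4\sqrt{2p_*}=a_*/2$, and it is zero if $t=1$. Since $\mathbb P(i_j\in D)\ge p_*$, we obtain

$$
\mathbb E[\zeta_jG_j(v)]\ge ch\sqrt{t/m_1}=cB/\sqrt{m_1}.
$$

Summing over $j$ proves (15).

**Averaging over $m_1\sim\operatorname{Bin}(m,\pi)$.** If $m\le B^2/\rho^2$, then $k=\lceil B^2/(\rho^2m)\rceil$, so $mk\le2B^2/\rho^2\le2t$. Case 1 applies whenever $m_1\ge1$, and the right side of (15) is at least $cm_1$. The RC is thus at least $c\pi$.

If $m>B^2/\rho^2$, then $T=t$ and $k=1$, so one of the two cases applies whenever $m_1\ge1$. With $m'\sim\operatorname{Bin}(m-1,\pi)$, size biasing gives

$$
\mathbb E\min\{m_1,B\sqrt{m_1}\}=m\pi\,\mathbb E\min\Big\{1,\frac B{\sqrt{1+m'}}\Big\}\ge\frac{m\pi}2\min\Big\{1,\frac B{\sqrt{1+2m\pi}}\Big\}.
$$

Since $B\ge\rho$, this is at least $c\min\{m\pi,B\sqrt{m\pi}\}$. Dividing by $m$ completes the proof. ∎

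### C.8 Lower Bounds in Theorems 4.2 and 4.4

Apply Lemma 4.4 and Proposition 4.1 with $\gamma/7$ in place of $\gamma$. Since $(1+\gamma/7)^3\le1+\gamma$, and $T=t$ when $m>B^2/\rho^2$, we get

$$
\operatorname{Rad}_m\{G_v\}\ge c\,\Psi_{1+\gamma}(\varepsilon).
$$

If $\varepsilon=0$, then $f_v=G_v$ on condensed prompts. For general $\varepsilon$, the predictions (7) are nonnegative, and $y_q\le-1$ on condensed prompts. On those prompts, therefore,

$$
\tilde\ell_{f_v}=(G_v+|y_q|)^2,\qquad |\tilde\ell_{f_v}-\tilde\ell_{f_{v'}}|\ge|G_v-G_{v'}| .
$$

On the other prompts $G_v=0$. Lemma B.1(a) gives

$$
\operatorname{Rad}_m\{f_v\}\ge c\,\Psi_{1+\gamma}(0),\qquad \operatorname{Rad}_m\{\tilde\ell_{f_v}\}\ge c\,\Psi_{1+\gamma}(\varepsilon).
$$

In this construction $f_{\theta,P^\circ}=0$, and subtracting a fixed function does not change RC. These bounds therefore hold for the classes of differences as well as for the full classes. The terms $m^{-1/2}$ come from Theorems 4.1 and 4.3.

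For the gap, $0\le f_v\le\rho$ implies $\mathbb E\tilde\ell_{f_v}\le C$. Applying Lemma B.4 to $\{\tilde\ell_{f_v}\}$ gives

$$
c\,\Psi_{1+\gamma}(\varepsilon)\le2\operatorname{Gap}_m(\mathcal L_{\rm PE})+C/\sqrt m .
$$

Theorem 4.3 gives $\operatorname{Gap}_m(\mathcal L_{\rm PE})\ge c/\sqrt m$. The two inequalities together prove the claim. ∎

### C.9 Proof of the Corollaries

**Corollary 5.1.** Here $T=t$, so $\sup_m\sqrt m\,\Psi_a(\varepsilon)=\rho e^{-aI(t,\varepsilon)/2}$. Put $b=d\log t/\beta^2$. Rescaling $r$ gives

$$
I(t,\varepsilon)=\sqrt b\,\inf_{r>0}\big\{r^2/2+(r+\varepsilon b^{-1/4})^{-2}\big\}.
$$

This is $(1+o(1))\sqrt{2b}$ when $\varepsilon\ll b^{1/4}$, and $(1+o(1))b/\varepsilon^2$ when $\varepsilon\gg b^{1/4}$. In the first two rows of the table, $I\to\infty$ and $\log(1+\varepsilon)=o(I)$. These rows and the clean statement follow because $\gamma$ is arbitrary. In the last row, $I\le d/\beta^2$.

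**Corollary 5.2.** Here $T=\min\{m,t\}$. Taking $t=m$ gives the lower bound $ce^{-(1+\gamma)I(m,0)}$. For the upper bound, if $t\ge m^{1-\gamma}$, the first term of $\Psi_{1-\gamma}(0)$ is at most $e^{-(1-\gamma)^{3/2}I(m,0)}$. If $t<m^{1-\gamma}$, the second term is at most $\rho m^{-\gamma/2}$. Let $m\to\infty$ and then $\gamma\to0$.

**Corollary 5.3.** By (4), $I(u,\varepsilon)\le d/\beta^2$ for all $u\le t$. Hence $\Psi_{1\pm\gamma}(\varepsilon)$ is of order $\min\{1,\sqrt{t/m}\}$, and Theorem 4.4 applies. ∎
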